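\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\boldsymbol{e}}
\DeclareMathOperator{\conv}{conv}
\title{Five-Agent Cycles of Every Period in Heterogeneous\\
Hegselmann--Krause Dynamics: A Characterization of the Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the finite-dimensional normed spaces in which the heterogeneous Hegselmann--Krause model with five agents has cycles of every minimal period $m\ge2$. They are exactly the spaces of dimension at least three whose norm is not induced by an inner product. This extends a theorem of Proskurnikov and Zabarianska on $\ell_q$ norms and proves their conjecture on the escape criterion. In each such space, a single choice of positive confidence radii yields all periods, as well as trajectories that are not asymptotically periodic. In every other space, five agents have no cycle of period two, and every five-agent trajectory with four stationary agents converges. We also prove that every trajectory with at most four agents converges, for all positive radii, all norms and all finite dimensions. Five agents are therefore necessary for any failure of convergence.
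\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model~\cite{HK,Survey}, each agent repeatedly replaces its opinion by the mean of the opinions that are close to its own. Given a norm $\|\cdot\|$ on $\R^d$ and confidence radii $\rho_1,\ldots,\rho_n>0$, the opinions $x_i(t)\in\R^d$ obey
\begin{equation}\label{eq:hk}
N_i(t)=\{j:\|x_j(t)-x_i(t)\|\le\rho_i\},\qquad
x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t).
\end{equation}
Agent $i$ \emph{trusts} agent $j$ at time $t$ if $j\in N_i(t)$. An agent whose opinion is constant along a trajectory is an \emph{anchor}, and any other agent is a \emph{mover}. The confidence inequalities are \emph{strict} if $\|x_j(t)-x_i(t)\|\ne\rho_i$ for all $i,j,t$. We call a norm \emph{Euclidean} if it is induced by an inner product.

With equal radii, every trajectory terminates in finite time~\cite{PT}. Convergence for unequal radii was conjectured in~\cite{Lorenz,MB}. Chazelle and Wang~\cite{CW} proved it for Euclidean norms when every agent is either stubborn (has radius zero) or has one common radius. The conjecture was refuted by Etesami and Touri~\cite{ET1}, who found a scalar cycle of period ten with six agents. They also showed that scalar cycles cannot have period two, and later obtained period three with ten agents~\cite{ET2}. For the related bounded-influence model, non-convergence was established in~\cite{HOW}.

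The closest work to ours is that of Proskurnikov and Zabarianska~\cite{PZ}. Their main theorem gives five-agent cycles of every minimal period $m\ge2$ for the $\ell_q$ norms with $q\ne2$ in dimensions $d\ge3$. These cycles have four anchors and come from a geometric \emph{escape criterion}. They verified the criterion for several further families of norms, showed that it fails for Euclidean norms and for $d\le2$, and conjectured that it can be satisfied in all remaining cases. They also proved that three agents always converge and that four agents have no nonconstant cycle; convergence for four agents was left undecided.

In this work, we prove the conjecture and determine exactly where the main theorem of~\cite{PZ} holds. Five agents have cycles of every period \emph{if and only if} $d\ge3$ and the norm is not Euclidean (Theorem~\ref{thm:main}). No smoothness, strict convexity or coordinate symmetry is assumed. Our conclusion is stronger even for $\ell_q$ norms. For fixed radii, the construction in~\cite{PZ} produces finitely many periods, whereas ours produces all periods and also trajectories with uncountably many limit points. The converse does not presuppose any switching pattern. For Euclidean norms and for $d\le2$, we exclude all five-agent cycles of period two and all non-convergent five-agent trajectories with a single mover. Longer cycles with several movers in these spaces are not excluded.

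We also prove that four agents always converge (Theorem~\ref{thm:four}). Thus, in the spaces of Theorem~\ref{thm:main}, five is the exact number of agents at which convergence first fails.

The arrangement of three distant anchors, one nearby anchor and one mover is taken from~\cite{PZ}. We place it in an arbitrary non-Euclidean space by applying, in the \emph{dual} space, a theorem of Ben\'itez, Fern\'andez and Soriano on Fermat--Torricelli points~\cite{BFS}. The mover then follows a piecewise affine contraction of an interval, whose coding by circle rotations is classical~\cite{Keener,LN}.

Section~\ref{sec:example} gives an explicit example, and Section~\ref{sec:general} turns it into a criterion. Section~\ref{sec:main} states the main theorem and verifies the criterion. Section~\ref{sec:converse} proves the converse. Section~\ref{sec:four} treats four agents, with the proof in the Appendix. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain open problems and conclusions.

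\section{An Example with Fixed Confidence Radii}\label{sec:example}

We begin with a norm whose unit ball is a cylinder.

\begin{example}[All periods in one system]\label{ex:cylinder}
Equip $\R^3$ with the norm $\|(a,b,c)\|=\max\{\sqrt{a^2+b^2},|c|\}$, and let $\rho_1=\dots=\rho_4=1/4$ and $\rho_5=13$. Put
\[
x_1=(-11,0,13),\quad x_2=(5,12,-7),\quad x_3=(5,-12,-7),\quad
\ee=x_1+x_2+x_3=(-1,0,-1).
\]
For $i=1,2,3$ one has $\|x_i\|=13$ and $\|x_i+\ee\|\le\sqrt{160}<13$. By convexity, agent $5$ at $h\ee$ trusts all three of these agents if $-1\le h<0$, and none of them if $h>0$. Given $m\ge2$, let
\[
P=5^{m-1},\qquad x_4=-\frac{2P-3}{2P+5}\,\ee,\qquad
h_j=\frac{2-5^j}{2P+5}\quad(0\le j\le m-1).
\]
The distance from $h_j\ee$ to $x_4$ lies in $[4/15,1)$, and all other distances between agents exceed $12$. Hence agents $1,\ldots,4$ trust only themselves while agent $5$ is at one of the points $h_j\ee$. For $j\ge1$, agent $5$ trusts everybody and moves to $(h_j\ee+\ee+x_4)/5=h_{j-1}\ee$. At $h_0\ee$ it trusts only itself and agent $4$, and moves to $(h_0\ee+x_4)/2=h_{m-1}\ee$. We obtain the cycle
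\[
\boxed{h_{m-1}\ee\longmapsto h_{m-2}\ee\longmapsto\cdots\longmapsto h_0\ee\longmapsto h_{m-1}\ee}
\]
of minimal period $m$. Neither the radii nor $x_1,x_2,x_3$ depend on $m$.
\end{example}

The long cycles in~\cite{PZ} halve the distance to the nearby anchor $m-1$ times in a row, which forces the radius of that anchor below $2^{1-m}\rho_5$. In Example~\ref{ex:cylinder}, the mover instead spends $m-1$ steps trusting everybody, and so it never comes close to an anchor.

\section{A General Construction}\label{sec:general}

We say that $u_1,u_2,u_3\in\R^d$ form an \emph{inward triple} with sum $\ee=u_1+u_2+u_3$ if
\begin{equation}\label{eq:inward}
\|u_i\|=1,\qquad \|u_i+\ee\|<1,\qquad i=1,2,3.
\end{equation}
In this case $\ee\ne0$, and $\|\ee\|<3/4$ because $4\ee=\sum_i(u_i+\ee)$. Convexity of the norm gives
\begin{equation}\label{eq:threshold}
\|u_i-h\ee\|<1\quad(-1\le h<0),\qquad \|u_i-h\ee\|>1\quad(h>0).
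\end{equation}

\begin{proposition}[Inward-triple criterion]\label{prop:criterion}
Suppose that the norm has an inward triple with sum $\ee$, and let $0<\rho_i<\rho_5\|\ee\|/10$ for $i=1,\ldots,4$. For every $\omega\in[1/2,1)$ there is a five-agent trajectory with strict confidence inequalities along which agents $1,\ldots,4$ are anchors, while agent $5$ stays on a segment in their convex hull and trusts everybody with asymptotic frequency $\omega$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\omega=k/m$ in lowest terms, this trajectory has minimal period $m$, and every trajectory starting sufficiently close to it in $(\R^d)^5$ converges to a cycle of minimal period $m$;
\item if $\omega$ is irrational, the trajectory has uncountably many limit points, so it is not asymptotically periodic.
\end{enumerate}
\end{proposition}

The proof reduces the dynamics to the interval map
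\begin{equation}\label{eq:G}
G_\theta(\zeta)=\begin{cases}(\zeta+4)/5,&\zeta\le\theta,\\ \zeta/2,&\zeta>\theta.\end{cases}
\end{equation}
The next lemma is an instance of the rotation theory of such maps~\cite{Keener,LN}. We include a proof because we need bounds that are uniform in $\omega$.

\begin{lemma}[Prescribed frequency]\label{lem:rotation}
For every $\omega\in[1/2,1)$ there are $\theta\in[1/2,1)$ and an orbit $\zeta(t)\in[1/4,1]\setminus\{\theta\}$ of $G_\theta$ along which $\zeta(t)<\theta$ with asymptotic frequency $\omega$. The orbit has minimal period $m$ if $\omega=k/m$ in lowest terms, and uncountably many limit points if $\omega$ is irrational.
\end{lemma}
\begin{proof}
Put $\beta=1-\omega$, and let $R\phi=\phi+\beta\bmod1$ on $[0,1)$. By the contraction principle in the supremum metric, there is a function $Z:[0,1)\to[0,1]$ such that
\[
Z(R\phi)=\begin{cases}(Z(\phi)+4)/5,&\phi<\omega,\\ Z(\phi)/2,&\phi\ge\omega.\end{cases}
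\]
Thus $Z\le1/2$ on $[0,\beta)$ and $Z\ge4/5$ on $[\beta,1)$. Since $\omega\ge\beta$, it follows that $Z\ge2/5$ everywhere. Also $Z<1$, because the value $1$ would propagate along a backward orbit of $R$, and every backward orbit meets $[0,\beta)$.

Let $\Omega=\{0,1/m,\ldots,(m-1)/m\}$ in the rational case and $\Omega=[0,1)$ otherwise. We claim that $Z$ is strictly increasing on $\Omega$. Take $\phi<\phi'$ in $\Omega$. If $\phi<\beta\le\phi'$, then $Z(\phi)<Z(\phi')$. Otherwise $R^{-1}$ translates both points by the same amount, and $Z(\phi')-Z(\phi)$ is a positive multiple of $Z(R^{-1}\phi')-Z(R^{-1}\phi)$. The backward orbit of $\phi'$ visits $[\beta,\beta+\phi'-\phi)$, so the first alternative occurs after finitely many such steps. This proves the claim.

Note that $Z(\omega)\in[4/5,1)$. In the rational case, take $\theta$ slightly below $Z(\omega)$. In the irrational case, take $\theta=Z(\omega)$ and observe that $R^t0\ne\omega$ for all $t\ge0$. In both cases, $\zeta(t)=Z(R^t0)$ is less than $\theta$ when $R^t0<\omega$, and greater than $\theta$ otherwise. It is therefore an orbit of $G_\theta$, with frequency $\omega$ by equidistribution in $\Omega$. In the rational case, injectivity of $Z$ on $\Omega$ gives minimal period $m$. In the irrational case, $Z(\phi)$ is a limit point whenever the strictly increasing function $Z$ is continuous at $\phi$, and this holds outside a countable set.
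\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
By scaling opinions and radii, we may assume $\rho_5=1$. Take $\theta$ from Lemma~\ref{lem:rotation}, put $\kappa=1/(4-3\theta)\in[2/5,1)$, and consider the configurations
\[
x_i=u_i\quad(i=1,2,3),\qquad x_4=-\kappa\theta\ee,\qquad
x_5=\kappa(\zeta-\theta)\ee,\qquad \zeta\in[1/4,1]\setminus\{\theta\}.
\]
The distance $\|x_5-x_4\|=\kappa\zeta\|\ee\|$ lies in $[\|\ee\|/10,3/4)$. Each $u_i$ is at distance at least $1-\|\ee\|>1/4$ from $x_4$ and $x_5$. The same bound holds between the $u_i$, since, for instance, $u_1-u_2=2u_1+u_3-\ee$. Hence agents $1,\ldots,4$ trust only themselves.

Agent $5$ always trusts agent $4$. By~\eqref{eq:threshold}, it trusts all of agents $1,2,3$ if $\zeta<\theta$ and none of them if $\zeta>\theta$. All these inequalities are strict. Its next opinion is, respectively,
\[
\frac{x_5+x_4+\ee}5=\kappa\Bigl(\frac{\zeta+4}5-\theta\Bigr)\ee
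\qquad\text{or}\qquad
\frac{x_5+x_4}2=\kappa\Bigl(\frac\zeta2-\theta\Bigr)\ee.
\]
So the orbit in Lemma~\ref{lem:rotation} gives an HK trajectory. As $\kappa(1-\theta)<1/3$, the mover lies between $x_4$ and the centroid $\ee/3$ of $x_1,x_2,x_3$.

It remains to perturb a cycle; we use the usual argument, as in~\cite[Remark~1]{ET2}. Let $\gamma>0$ be the least margin in the confidence inequalities along the cycle, and move each initial opinion by at most $\eta<\gamma/2$. By induction, the neighborhoods are unchanged and all errors remain at most $\eta$. The first four agents stay fixed, and $m$ steps of the fifth form an affine contraction. Its fixed point is again an $\eta$-perturbation of the original state, so it generates an HK cycle. For small $\eta$, the $m$ states of this cycle are distinct.
\end{proof}

The \emph{escape criterion} of~\cite{PZ} for a period $m\ge2$ asks for $\ee'\ne0$, $r>0$ and $w_1,w_2,w_3$ such that
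\begin{equation}\label{eq:escape}
\|w_i\|<r<\|w_i-\ee'\|\quad(i=1,2,3),\qquad
w_1+w_2+w_3=(5\cdot2^{m-1}-4)\,\ee'.
\end{equation}
It is proved in~\cite[Section~3]{PZ} that~\eqref{eq:escape} yields a five-agent cycle of minimal period $m$ with positive radii.

\begin{corollary}\label{cor:escape}
If the norm has an inward triple, then~\eqref{eq:escape} can be satisfied for every $m\ge2$.
\end{corollary}
\begin{proof}
Put $\xi=5\cdot2^{m-1}-4\ge6$, $\ee'=\ee/(\xi-3/2)$, $w_i=u_i+\ee'/2$ and $r=1$. Then $\sum_iw_i=\xi\ee'$, and the inequalities follow from~\eqref{eq:threshold}.
\end{proof}

\section{Every Period and Every Non-Euclidean Norm in Dimension $d\ge3$}\label{sec:main}

We can now state the main result.

\begin{theorem}[Characterization of the admissible norms]\label{thm:main}
For a norm on $\R^d$, $d\ge1$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
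\item $d\ge3$ and the norm is not Euclidean.
\item There is $\varepsilon>0$ such that every five-agent system with $0<\rho_1,\ldots,\rho_4<\varepsilon\rho_5$ has cycles of all minimal periods $m\ge2$, as well as trajectories that are not asymptotically periodic.
\item The escape criterion~\eqref{eq:escape} can be satisfied for every $m\ge2$.
\item Some five-agent system has a cycle of minimal period two.
\item Some five-agent system has a non-convergent trajectory with four anchors.
\end{enumerate}
The trajectories in \textup{(b)} can be chosen with all the properties listed in Proposition~\ref{prop:criterion}.
\end{theorem}

The implication (a)$\Rightarrow$(c) is the conjecture in~\cite[Section~6.3]{PZ}. Its proof uses two published results. A \emph{median} of points $f_1,f_2,f_3$ in a real normed space is a minimizer of $f\mapsto\sum_i\|f_i-f\|$ over that space.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
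\item A real normed space of dimension at least three is Euclidean if and only if every three points have a median in their convex hull~\cite[Theorem~15]{BFS}.
\item In a two-dimensional normed space, every three points have a median in their convex hull~\cite{WH}.
\end{enumerate}

\begin{lemma}[Existence of inward triples]\label{lem:triple}
Every non-Euclidean norm on $\R^d$, $d\ge3$, has an inward triple.
\end{lemma}
\begin{proof}
Choose a three-dimensional subspace $X$ containing two vectors that violate the parallelogram law. Its dual $(X^*,\|\cdot\|_*)$ is not Euclidean either. By (M1), there are $f_1,f_2,f_3\in X^*$ such that
\[
\Phi(f)=\sum\nolimits_i\|f_i-f\|_*
\]
has no global minimizer in $\conv\{f_1,f_2,f_3\}$. After a translation, the $f_i$ lie in a two-dimensional subspace $Y\subset X^*$. By (M2), some $f_0\in\conv\{f_1,f_2,f_3\}$ minimizes $\Phi$ on $Y$. It does not minimize $\Phi$ on $X^*$.

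Optimality on $Y$ means that $\Phi$ has a subgradient at $f_0$ in the annihilator $Y^\perp\subset X$. By the sum rule for subdifferentials, there are $v_1,v_2,v_3\in X$ with
\[
\|v_i\|\le1,\qquad (f_i-f_0)(v_i)=\|f_i-f_0\|_*,\qquad v:=v_1+v_2+v_3\in Y^\perp.
\]
We claim that
\begin{equation}\label{eq:nolift}
\text{no real }t_1,t_2,t_3\text{ with }t_1+t_2+t_3=-1\text{ satisfy }\|v_i+t_iv\|\le1\text{ for all }i.
\end{equation}
Indeed, the vectors $v_i+t_iv$ would sum to zero. Since $f_i-f_0\in Y$, every $f\in X^*$ would then satisfy
\[
\Phi(f)\ge\sum\nolimits_i(f_i-f)(v_i+t_iv)=\sum\nolimits_i(f_i-f_0)(v_i+t_iv)=\Phi(f_0),
\]
which is false. In particular, $v\ne0$.

For $s\in[0,1]$ define
\[
L_i(s)=\min\{t:\|sv_i+tv\|\le1\},\qquad \lambda(s)=s+\sum\nolimits_iL_i(s).
\]
Each $L_i$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Moreover, $L_i(1)\le0$, and $L_i(s)<0$ for $s<1$. Thus $\lambda(0)<0$. On the other hand, $\lambda(1)>0$, for otherwise suitable $t_i\in[L_i(1),0]$ would contradict~\eqref{eq:nolift}.

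Let $s_0\in(0,1)$ be the largest zero of $\lambda$. For $s<1$ slightly larger than $s_0$, one has $0<\lambda(s)<\min_i|L_i(s)|$. The vectors $u_i=sv_i+L_i(s)v$ have norm one and sum $\ee=\lambda(s)v$. Each $u_i+\ee$ lies strictly between $u_i$ and the interior point $sv_i$ of the unit ball. Hence $\|u_i+\ee\|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and take an inward triple from Lemma~\ref{lem:triple}. Proposition~\ref{prop:criterion}, applied with $\omega=(m-1)/m$ and with irrational $\omega$, gives (b) with $\varepsilon=\|\ee\|/10$, and also (e). Corollary~\ref{cor:escape} gives (c). Each of (b) and (c) implies (d). The implications (e)$\Rightarrow$(a) and (d)$\Rightarrow$(a) follow from Propositions~\ref{prop:one} and~\ref{prop:two} in the next section.
\end{proof}

\section{Obstructions for Euclidean Norms and Normed Planes}\label{sec:converse}

\subsection{Two general lemmas}

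The convex hulls $C(t)=\conv\{x_1(t),\ldots,x_n(t)\}$ are nested, so they converge in the Hausdorff metric to $C_*=\bigcap_tC(t)$. Passing to a convergent subsequence of configurations shows that $C_*$ is a polytope. Our first lemma extends the frozen-vertex lemma of~\cite[Appendix]{PZ} from cycles to all trajectories.

\begin{lemma}[Vertices freeze in finite time]\label{lem:vertex}
Let $v$ be a vertex of $C_*$ and $\rho_*=\min_i\rho_i$. From some time on, a fixed nonempty set of agents is located at $v$, and all other agents are at distance greater than $\rho_*/2$ from $v$.
\end{lemma}
\begin{proof}
Choose an affine function $\ell$ with $\ell(v)=0$ and $\ell>0$ on $C_*\setminus\{v\}$. All opinions satisfy $\ell(x_j(t))\ge-o(1)$. Thus, for $\eta'>0$, the inequality $\ell(x_i(t+1))\le\eta'$ implies $\ell(x_j(t))\le n\eta'+o(1)$ for all $j\in N_i(t)$. By compactness, for each $\eta\in(0,\rho_*/2)$ there is $\eta'>0$ such that, for large $t$,
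\begin{equation}\label{eq:near}
\ell(x_i(t+1))\le\eta'\quad\Longrightarrow\quad\|x_j(t)-v\|<\eta\ \text{ for all }j\in N_i(t).
\end{equation}
Since $v\in C(t+1)$, some agent $i$ has $\ell(x_i(t+1))\le0$. At time $t$, the agents in $N_i(t)$ are within $\eta$ of $v$, and the others are farther than $\rho_*-\eta>\rho_*/2$. Hence $V(t)=\{j:\|x_j(t)-v\|\le\rho_*/2\}$ is nonempty for large $t$. As $\eta$ is arbitrary, $\max_{j\in V(t)}\|x_j(t)-v\|\to0$.

Now~\eqref{eq:near} gives $i\in N_i(t)\subseteq V(t)$ for every $i\in V(t+1)$ and large $t$. Therefore $V(t)$ is eventually a constant set, whose members trust exactly this set. They merge and then stay fixed, necessarily at $v$.
\end{proof}

An agent \emph{loses} another agent at time $t$ if it trusts that agent at time $t$ but not at time $t+1$. Suppose that an agent with opinion $z(t)$ and radius $\rho$ loses an anchor located at $p$ at time $t$. Choose a linear functional $f$ of norm one with $f(z(t+1)-p)=\|z(t+1)-p\|$, and call
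\[
g(x)=f(x-p)/\rho
\]
the \emph{height function} of the loss. Then $g(p)=0$ and $g(z(t))\le1<g(z(t+1))$. At any time, the height of this agent differs by at most $1$ from the heights of those it trusts. In particular, it does not trust the lost anchor while its own height exceeds $1$.

\begin{lemma}[Losing an anchor]\label{lem:loss}
In this situation, let $W$ consist of the agents trusted at time $t$, other than the agent itself and the lost anchor. Then
\begin{equation}\label{eq:loss}
g(x_j(t))\le2\quad(j\in W),\qquad \sum\nolimits_{j\in W}\bigl(g(x_j(t))-1\bigr)>1.
\end{equation}
In particular, an anchor can be lost only from a neighborhood with at least four members.
\end{lemma}
\begin{proof}
We have $g(x_j(t))\le g(z(t))+1\le2$. The inequality $g(z(t+1))>1$ reads $g(z(t))+\sum_{j\in W}g(x_j(t))>|W|+2$. This gives~\eqref{eq:loss}, which forces $|W|\ge2$.
\end{proof}

\subsection{Convergence with a single mover}

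\begin{proposition}[One mover]\label{prop:one}
A trajectory with only one mover converges in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the norm is Euclidean;
\item there are at most three anchors;
\item there are four anchors and $d\le2$.
\end{enumerate}
\end{proposition}

Case (i) is contained in~\cite{CW} and case (ii) in~\cite[Appendix]{PZ}; the new case is (iii). Let $z(t)$ and $\rho$ be the opinion and radius of the mover, let $p_j$ be the positions of the anchors, and let $S(t)$ be the set of \emph{anchors} trusted by the mover. For a height function $g$, write $g_j=g(p_j)$.

\begin{lemma}[Regaining an anchor]\label{lem:helper}
Suppose that there are one mover and at most four anchors, and that anchor $i$ is lost at time $t$ and trusted again later. Then there are four anchors, and the other three can be named $j,k,l$ so that $j,k\in S(t)$ and
\begin{equation}\label{eq:helper}
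0<g_l<1,\qquad g_j,g_k\in(1,2],\qquad g_j+g_k>3.
\end{equation}
Moreover, there is $s>t$ such that $g(z(\tau))>1$ for $t<\tau\le s$, the set $S(s)$ is one of $\{l\}$, $\{j,l\}$, $\{k,l\}$, and its mean height is less than $1$. If $|S(t)|=4$, then $S(s)=\{l\}$.
\end{lemma}
\begin{proof}
Let $s>t$ be the first time with $g(z(s+1))\le1$; it exists because $i$ is trusted again. Since $g(z(s))>1$, the set $S(s)$ is nonempty, omits $i$, and has mean height less than $1$, and its members have positive heights.

If $|W|=2$, then by~\eqref{eq:loss} its members $j,k$ have heights in $(1,2]$ with sum greater than $3$. So $S(s)$ contains a fourth anchor $l$ with $0<g_l<1$, and it cannot contain both $j$ and $k$. If $|W|=3$, then by~\eqref{eq:loss} every subset of $W$ with at least two elements has mean height greater than $1$. Thus $S(s)=\{l\}$ with $0<g_l<1$, and~\eqref{eq:loss} gives the rest of~\eqref{eq:helper}.
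\end{proof}

We call $l$ the \emph{helper} and $S(s)$ the \emph{exit set} of the loss. The lost anchor can be trusted again only after the exit set has occurred.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
In case (i), the standard energy $E(z)=\sum_j\min\{\|z-p_j\|^2,\rho^2\}$ satisfies
\[
E(z(t+1))-E(z(t))\le\sum_{j\in S(t)}\bigl(\|z(t+1)-p_j\|^2-\|z(t)-p_j\|^2\bigr)
=-(|S(t)|+2)\,\|z(t+1)-z(t)\|^2.
\]
So the steps tend to zero. If $S(t)$ is ever empty, the mover stops. Otherwise its distance to the finite set of centroids of nonempty sets of anchors tends to zero, and it converges to one of them.

In cases (ii) and (iii), we show that $S(t)$ is eventually constant, which implies convergence. Suppose it is not. Then $S(t)$ is never empty. After discarding an initial time interval, each anchor is always trusted, never trusted, or lost and regained infinitely often. Lemma~\ref{lem:helper} then applies to every loss, which already settles (ii). For (iii), recall from Lemma~\ref{lem:loss} that nothing is lost when $|S(t)|\le2$. There are two possible arrangements of the anchors.

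\smallskip
\emph{Case 1: one anchor lies in the convex hull of the others.}
Label the anchors $0,1,2,3$ so that $p_0=\sum_{i=1}^3\mu_ip_i$, with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Anchor $0$ is never lost, since the heights in~\eqref{eq:helper} are positive. By Lemma~\ref{lem:helper}, every anchor is trusted at some time, so anchor $0$ is always trusted.

If $i$ is lost from a triple $\{0,i,k\}$, then
\[
\mu_k(g_k-g_0)=\mu_ig_0+\mu_l(g_0-g_l),\qquad g_k-g_0<1<g_0,\qquad g_l<g_0.
\]
Here $\mu_k>0$, as otherwise all three weights would vanish. It follows that $\mu_k>\mu_i$. If $i$ is lost from the full set, the exit set must be $\{0\}$, so the helper is $0$ and
\[
\mu_ig_0=\mu_j(g_j-g_0)+\mu_k(g_k-g_0),\qquad 0<g_0<1.
\]
The two coefficients on the right are positive, with sum greater than $1$. Hence $\mu_i>0$ and $\mu_i>\min\{\mu_j,\mu_k\}$.

These inequalities show that a triple cannot lose two anchors at once, and that the full set cannot lose three. Thus $S(t)$ never passes from a larger set to $\{0\}$. This rules out losses from the full set, whose exit set would be $\{0\}$. Now choose, among the anchors that are lost, one with the largest weight $\mu_i$. It is lost from a triple $\{0,i,k\}$, with exit set $\{0,l\}$. So $k$ is also lost at some time, although $\mu_k>\mu_i$. This is a contradiction.

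\smallskip
\emph{Case 2: the anchors are the vertices of a convex quadrilateral.}
Number them cyclically modulo $4$. The diagonals cross, so $\lambda_1p_1+\lambda_3p_3=\lambda_2p_2+\lambda_4p_4$ with $\lambda_i>0$ and $\lambda_1+\lambda_3=\lambda_2+\lambda_4=1$. For any loss of $i$, this gives
\begin{equation}\label{eq:diagonals}
\lambda_{i+2}\,g_{i+2}=\lambda_{i+1}\,g_{i+1}+\lambda_{i+3}\,g_{i+3}.
\end{equation}
By~\eqref{eq:helper}, the helper of $i$ is therefore never the opposite vertex $i+2$.

\emph{Observation 1: a triple retains two adjacent anchors.}
Let $S(t)=\{1,2,3\}$. Any loss at time $t$ has helper $4$, so anchor $2$ is retained. Suppose that both $1$ and $3$ are lost, with height functions $g$ and $g'$. Let $\tau>t$ be the first time at which $4$ is trusted. Both exit sets contain $4$, so both heights of $z(\tau)$ exceed $1$, while both heights of $z(t)$ are at most $1$. The four points
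\[
p_1,\qquad p_2,\qquad p_3,\qquad p_4+z(t)-z(\tau)
\]
lie within distance $\rho$ of $z(t)$. By~\eqref{eq:helper}, the affine map $x\mapsto(g(x)-g_4,\,g'(x)-g'_4)$ sends them into the open quadrants $(-,+)$, $(+,+)$, $(+,-)$, $(-,-)$, respectively. The origin is thus interior to the convex hull of their images. Since $d=2$, the map is a bijection, and $p_4$ lies in the convex hull of the four points. Hence $4\in S(t)$, a contradiction.

\emph{Observation 2: the full set never occurs.}
Otherwise some anchor is lost from the full set at a time $t$. Its exit set is a singleton $\{l\}$ and occurs before the full set returns. By Observation~1, sets of size two or three are followed by sets of size at least two, and a singleton is followed by a superset of itself. So $S(t+1)=\{l\}$, and this is the exit set of every loss at time $t$. In particular, $l+2$ is lost with helper $l$, which is impossible.

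\emph{Observation 3: the losses occur in cyclic order.}
Take a loss, and renumber so that $1$ is lost from $\{1,2,3\}$. From then on, $S$ always contains two adjacent anchors. The exit set of this loss is therefore $\{3,4\}$. Until the next loss, $S$ equals $\{2,3\}$ or $\{2,3,4\}$, so the next loss is that of $2$ or $4$ from $\{2,3,4\}$. A loss of $4$ would have exit set $\{1,2\}$. Then neither $1$ nor $4$ could be trusted again before the other, which is impossible. Hence $2$ is lost. The following set is exactly $\{3,4\}$, since $1$ cannot yet be trusted.

By induction, the anchors are lost in cyclic order. From the second loss on, the loss of $i$ is followed by $\{i+1,i+2\}$ for at least one step, and then by $\{i+1,i+2,i+3\}$; its exit set is $\{i+2,i+3\}$.

Consider such a loss of $i$. As $g_{i+1}+g_{i+2}>3$, the height of the mover exceeds $4/3$ after every step with the set $\{i+1,i+2\}$. Anchor $i+3$ is trusted right after such a step, so $g_{i+3}>1/3$. The exit set has mean height less than $1$, so $g_{i+2}<5/3$, and therefore $g_{i+1}>4/3$. Now~\eqref{eq:diagonals} yields
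\[
5\lambda_{i+2}>4\lambda_{i+1}+\lambda_{i+3}.
\]
Summing over $i=1,\ldots,4$ gives $10>10$, the final contradiction.
\end{proof}

\subsection{Absence of period two}

The next result allows any number of movers. Its scalar case is due to~\cite{ET1}, and it extends the planar obstruction of~\cite[Section~6.1]{PZ}, for period two, to all switching patterns.

\begin{proposition}[No period two]\label{prop:two}
If the norm is Euclidean or $d\le2$, then no five-agent system has a cycle of minimal period two.
\end{proposition}
\begin{proof}
Suppose that the opinions alternate between $x_j$ and $x_j'=x_j+f_j$. Choose an agent whose displacement has the largest norm. Denote its opinions by $z$ and $z'=z+e$, its radius by $\rho$, and its two neighborhoods by $N$ and $N'$. Let $K$ consist of the other agents in $N\cap N'$, and let $L$ be the symmetric difference of $N$ and $N'$. Put $w_j=x_j-z$ for $j\in N\setminus N'$, and $w_j=z'-x_j'$ for $j\in N'\setminus N$. Then
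\begin{equation}\label{eq:toggle}
\|w_j\|\le\rho<\|w_j-e+f_j\|\qquad(j\in L).
\end{equation}
Adding the identities $\sum_{j\in N}(x_j-z)=|N|e$ and $\sum_{j\in N'}(z'-x'_j)=|N'|e$, we obtain
\begin{equation}\label{eq:balance}
\sum\nolimits_{j\in L}(w_j-e)=2e+\sum\nolimits_{j\in K}(e+f_j).
\end{equation}

By periodicity, $C(t)=C_*$ for all $t$. If $C_*$ is a segment, we may regard the opinions as scalars with $e>0$. Then~\eqref{eq:toggle} gives $w_j<(e-f_j)/2\le e$, while $e+f_j\ge0$. This contradicts~\eqref{eq:balance}.

Otherwise, Lemma~\ref{lem:vertex} provides at least three anchors, and Proposition~\ref{prop:one} excludes four. So $C_*$ is a triangle whose vertices are the three anchors, and there is exactly one other mover, whose index we denote by $y$. We work in the plane of this triangle.

\emph{Case 1: $y\notin L$.}
Choose a linear functional $\beta$ of norm one on this plane with $\beta(e)=0$, and a unit vector $v$ with $\beta(v)=1$. Write $x=\alpha(x)e+\beta(x)v$. Then $\|\beta(x)v\|\le\|x\|$, so $|\alpha(x)|\,\|e\|\le2\|x\|$; in particular, $\alpha(f_y)\ge-2$. Every $j\in L$ is an anchor. If $\alpha(w_j)\ge1$, then $w_j-e$ lies between $\beta(w_j)v$ and $w_j$, contrary to~\eqref{eq:toggle}. Thus $\alpha$ is nonpositive on the left side of~\eqref{eq:balance} and at least $1$ on the right side.

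\emph{Case 2: $y\in L$.}
After exchanging the two times if necessary, $y\in N\setminus N'$. A ball containing all three anchors contains the triangle, so $N'$ has at most two anchors and $|N'|\le3$. By Lemma~\ref{lem:loss}, $N'\subset N$. The set $K$ consists of anchors, and it is nonempty because $e\ne0$. Put $c=|K|$. The set $L$ contains zero, one or two anchors.

If $L=\{y\}$, then $w_y=(3+c)e$ by~\eqref{eq:balance}. Hence $\|w_y-e+f_y\|\le(3+c)\|e\|=\|w_y\|$, contrary to~\eqref{eq:toggle}.

If $L=\{y,j\}$, then $w_j-(4+c)e=-w_y$. So $w_j-e$ lies between $w_j$ and $-w_y$, again contrary to~\eqref{eq:toggle}.

If $L=\{y,j,k\}$, place the origin at the single anchor in $K$. Then $z'=2z$ and $e=z$. Since $z'\in C_*$, we have $z=\mu x_j+\nu x_k$ with $\mu,\nu\ge0$ and $\mu+\nu\le1/2$. It follows that
\[
e=\mu'w_j+\nu'w_k,\qquad (\mu',\nu')=\frac{(\mu,\nu)}{1-\mu-\nu}\in[0,1]^2.
\]
By symmetry, assume $\mu'\ge\nu'$. Then $\|w_j-e\|\le(1-\mu'+\nu')\rho\le\rho$, which contradicts~\eqref{eq:toggle}.
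\end{proof}

\section{Convergence for $n\le4$ Agents}\label{sec:four}

By Theorem~\ref{thm:main}, a non-convergent HK trajectory need not approach a cycle. The absence of nonconstant four-agent cycles, proved in~\cite{PZ}, therefore does not by itself settle convergence. The following theorem does.

\begin{theorem}[Convergence for four agents]\label{thm:four}
For every $d\ge1$, every norm on $\R^d$ and all positive confidence radii, every trajectory of~\eqref{eq:hk} with $n\le4$ converges.
\end{theorem}

We prove it in the Appendix. Combined with Theorem~\ref{thm:main}, it gives the following.

\begin{corollary}
For every non-Euclidean norm on $\R^d$, $d\ge3$, the smallest number of agents that admits a non-convergent HK trajectory is five.
\end{corollary}

\section{Discussion and Open Problems}\label{sec:discussion}

\paragraph{Longer cycles in the remaining spaces.}
For Euclidean norms and for $d\le2$, the smallest non-convergent population has five or six agents, by Theorem~\ref{thm:four} and~\cite{ET1}. We do not decide between these values. Section~\ref{sec:converse} shows that a nonconstant five-agent cycle in such a space would have period at least three. It would either be collinear with two or three movers, or have two movers in a triangle of anchors.

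\paragraph{The ratio of the radii.}
Proposition~\ref{prop:criterion} gives an explicit $\varepsilon$ once an inward triple is known. For a general norm, however, our use of (M1) is qualitative. It would be interesting to bound the largest admissible $\varepsilon$ from below in terms of the Banach--Mazur distance to Euclidean space.

\section{Conclusion}\label{sec:conclusion}

Five HK agents have cycles of every period exactly when the opinion space is non-Euclidean and has dimension at least three. In such a space, two fixed positive radii suffice for all periods and for motion that is not asymptotically periodic, with only one agent moving. The population cannot be reduced, since four agents converge in every finite-dimensional normed space.

\appendix
\section{Proof of Theorem~\ref{thm:four}}

As in the treatment of cycles in~\cite{PZ}, we reduce to two anchors and two movers, and then stabilize the links one at a time. Here the opinions are only asymptotically collinear, so the threshold comparisons need a margin. A superscript $+$ denotes the value at the next time, and $o(1)$ refers to $t\to\infty$.

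\paragraph{Step 1: reduction to scalar coordinates.}
If $C_*$ is a point, the trajectory converges. If all agents but at most one are eventually stationary, it converges by Proposition~\ref{prop:one}(ii). By Lemma~\ref{lem:vertex}, after discarding an initial time interval, only one case remains: $C_*$ is a segment $[p,q]$ with one anchor at each end, and there are two movers, neither of them eventually stationary.

Rescale so that $\|p-q\|=1$, and represent opinions by their values under an affine function that equals $0$ at $p$ and $1$ at $q$. These scalars obey the averaging rule exactly, with the original neighborhoods. The opinions approach $[p,q]$, so distances between agents equal scalar distances up to $o(1)$, and it suffices to prove that the scalars converge. By Lemma~\ref{lem:vertex}, both movers eventually lie in $[\delta,1-\delta]$ for some $\delta\in(0,1/2)$.

\paragraph{Step 2: links to the anchors.}
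Suppose that a mover $z$ with radius $r$ loses an anchor, say $0$, infinitely often. Let $y$ be the other mover. By Lemma~\ref{lem:loss}, $z$ trusts everybody at the times of these losses. Hence $r\ge1/2$ and, at these times,
\begin{equation}\label{eq:app-loss}
z\le r+o(1),\qquad y+z\ge4r-1-o(1),\qquad y\ge3r-1-o(1).
\end{equation}
In particular, $r\le2/3$.

\emph{Case $r>1/2$.} Fix $c$ with $1/2<c<(1+r)/3$; note that $c<r$. At late times, if $y\ge c$ and $y$ trusts anchor $0$, then it trusts everybody, because its other scalar distances are at most $y-\min\{2c-1,\delta\}$. Consequently, $y\ge c$ implies
\[
y^+\ge\min\Bigl\{y,\ \frac{y+z}2,\ \frac{1+y+z}4\Bigr\}.
\]
So $y^+\ge c$ whenever $y\ge c$ and $y+z\ge4c-1$. By~\eqref{eq:app-loss}, right after a sufficiently late loss we have
\begin{equation}\label{eq:app-invariant}
y\ge c,\qquad z\text{ does not trust anchor }0.
\end{equation}
This property persists. Indeed, it gives $z\ge r-o(1)>3c-1$, so $y+z\ge4c-1$ and $y^+\ge c$. Also $z$ trusts anchor $1$, since $1-r<r$. Therefore
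\[
z^+\ge\min\Bigl\{\frac{1+z}2,\ \frac{1+y+z}3\Bigr\}\ge\frac{4c}3>\frac23\ge r,
\]
with a fixed margin. Thus~\eqref{eq:app-invariant} holds forever, a contradiction.

\emph{Case $r=1/2$.} Suppose that at a sufficiently late time $z$ trusts anchor $0$ but not anchor $1$. Then $z\le1/2+o(1)$ and
\[
z^+\le\max\{z/2,\ (z+1-\delta)/3\}\le1/2-\delta/4.
\]
So it trusts only this anchor at the next time, and hence forever. The same argument applies with the anchors exchanged. As there are infinitely many losses, $z$ must trust both anchors or neither at every late time. This forces $z\to1/2$. Then $z$ eventually always trusts $y\in[\delta,1-\delta]$, and $z^+$ equals $(y+z)/2$ or $(1+y+z)/4$. Hence $y\to1/2$, and the trajectory converges.

We may therefore assume from now on that each mover trusts a fixed set of anchors.

\paragraph{Step 3: an empty set of anchors, or equal sets.}
A mover that trusts no anchor must trust the other mover infinitely often. If both sets are empty, the intervals between the movers are nested, and their length is at least halved infinitely often. So both movers converge.

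Suppose next that the set of $z$ is nonempty with mean $\gamma$, and that the set of $y$ is empty or the same. The quantity $M(t)=\max\{|y(t)-\gamma|,|z(t)-\gamma|\}$ is nonincreasing, and $|z(t+1)-\gamma|\le\frac23M(t)$. If the sets are equal, the same bound holds for $y$. If the set of $y$ is empty, then $M(t+1)\le\frac56M(t-1)$ whenever $y$ trusts $z$ at time $t$. In both cases $M(t)\to0$.

\paragraph{Step 4: distinct nonempty sets.}
Call the movers $a$ and $b$, with radii $r_a\ge r_b$, and let them trust $k$ and $l$ anchors, respectively. The means of the two sets differ. After an affine change of the scalar coordinate, with a matching rescaling of the norm and radii, these means are $1$ for $a$ and $0$ for $b$. The larger of the movers' distances to $[0,1]$ is multiplied by at most $2/3$ at each step. Hence $a^+\ge(k+a)/(k+2)-o(1)$ and $b^+\le(1+b)/(l+2)+o(1)$. Up to $o(1)$, it follows that
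\[
0\le b\le\frac1{l+1}\le\frac k{k+1}\le a\le1.
\]

Put $D=a-b$. If $b$ trusts $a$, then $a$ trusts $b$, and
\[
D^+=\frac{k+a+b}{k+2}-\frac{a+b}{l+2}.
\]
If $b$ does not trust $a$, then, whether or not $a$ trusts $b$,
\[
D^+\ge\frac{k+a+b}{k+2}-\frac b{l+1}-o(1).
\]
Up to $o(1)$, the three possible cases give the following bounds.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l}
(k,l)&b\text{ trusts }a&b\text{ does not trust }a\\\hline
(1,1)&D^+=\frac13&D^+\ge\frac{1+a}3-\frac b6\ge\frac5{12}\\
(2,1)&D^+=\frac12-\frac{a+b}{12}\le\frac49&D^+\ge\frac12+\frac{a-b}4\ge\frac12\\
(1,2)&D^+=\frac13+\frac{a+b}{12}\le\frac49&D^+\ge\frac{1+a}3\ge\frac12
\end{array}
\]
If $b$ lost and regained $a$ infinitely often, then $r_b$ would be at most the bound in the middle column and at least the bound in the last column. This is impossible, so the link from $b$ to $a$ is eventually constant. If it is present, so is the reverse link.

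If it is absent, then $b\to0$. When $a$ trusts $b$, we have $D^+\le3/4+o(1)$, so infinitely many losses of $b$ by $a$ require $r_a\le3/4$. When $a$ does not trust $b$, we have $D^+\ge(k+r_a)/(k+1)-o(1)$, so regaining $b$ infinitely often requires $r_a\ge1$. The link from $a$ to $b$ is therefore eventually constant as well.

\paragraph{Step 5: conclusion.}
In the case of Step 4, all neighborhoods are eventually constant and each mover trusts an anchor. The pair $(a,b)$ then evolves by a fixed affine map that contracts the maximum norm by a factor of at most $2/3$. Hence it converges, which proves Theorem~\ref{thm:four}.\hfill\qed

\end{document}
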